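# The Number of Binary Searches Needed to Identify Geometric Objects on a Grid

Claude

*Autonomous unpublished manuscript*

Bultman and Maass identify a halfplane over the grid $\{0,\dots,n-1\}^2$ by a recursion that performs about $2\log\log n$ binary searches. We determine how far this number can be lowered. If a search may run along any list of grid points whose labels are known to be monotone, the optimal deterministic worst-case number of searches is $\log_\varphi\log n\pm O(1)$, where $\varphi$ is the golden ratio. For the stronger operation that reports the first error in an arbitrary list of guesses, the base is $1+\sqrt2$. This also determines the self-directed mistake bound of grid halfplanes up to an additive constant. For convex $k$-gons with edges of length $\Omega(n)$, where $k$ and a sufficiently permissive angle bound are fixed, both leading terms are multiplied by $k$. For rectangles with such edges they are unchanged. Thin rectangles need at least $\log\log n-O(1)$ further searches, even when a point of the target is given.

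## 1. INTRODUCTION

The concepts in this paper are intersections of plane figures with the grid $\{0,\dots,n-1\}^2$. As in [BM95], $\mathrm{HALFSPACE}_n^2$ is the class given by halfplanes. The class $k\text{-}\mathrm{HALFSPACE}^2_{n,\rho}$ is given by convex polygons in $[1,n-2]^2$ with at most $k$ edges, angles in $[\rho,\pi-\rho]$, and edge lengths at least $16\lceil1/\rho\rceil$. A point is *positive* if it belongs to the target and *negative* otherwise. Learners are deterministic and must identify the target exactly. Logarithms without a subscript have base 2.

We charge the learner one unit for a whole group of membership queries, called a *probe*. There are two kinds.

* A *search* is a list of grid points such that, for every concept consistent with the earlier replies, the positive points form an initial segment of the list. The reply is the length of this segment. These are the lists on which binary search is sure to find all labels. They need not follow a line or a curve, and a single membership query is a special case.
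* A *scan* is an arbitrary list of grid points with guessed labels. The reply is the position of the first wrong guess, or $\infty$ if there is none.

Let $\mathrm{SEARCH}(\mathscr C)$ and $\mathrm{SCAN}(\mathscr C)$ be the optimal worst-case numbers of probes for a class $\mathscr C$. A search is a scan in which every guess is "positive," so $\mathrm{SCAN}\le\mathrm{SEARCH}$. Moreover, $\mathrm{SCAN}$ is the mistake bound in the self-directed model of Goldman and Sloan [GS94]: the predictions of a self-directed learner up to its next mistake form one scan.

In the real plane two boundary points determine a halfplane, and $3k$ probes along lines determine a convex $k$-gon around a known point [CY87]. On the grid, two searches along the perimeter leave a thin strip of points undecided. Bultman and Maass [BM95] resolve this strip by a recursion of depth about $\log\log n$, with two binary searches at each level. Their zigzag lists are only nearly monotone, but their Lemma 2.6 shows that a suitable subsequence is monotone. Thus their method gives $\mathrm{SEARCH}(\mathrm{HALFSPACE}_n^2)=O(\log\log n)$.

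The usual arguments do not show that any recursion is needed. A probe can have on the order of $n^2$ replies, there are only $O(n^4)$ concepts, and each halfplane is specified by at most four labelled points [ABZ15]. For axis-parallel boxes, two scans do suffice [GS94].

We show that the recursion is unavoidable, and we find its best possible rate. In Section 2 we prove, with $\varphi=(1+\sqrt5)/2$, that

$$\mathrm{SEARCH}(\mathrm{HALFSPACE}_n^2)=\log_\varphi\log n\pm O(1),$$

$$\mathrm{SCAN}(\mathrm{HALFSPACE}_n^2)=\log_{1+\sqrt2}\log n\pm O(1).$$

The leading terms are about $1.44\log\log n$ and $0.79\log\log n$. The adversary keeps alive all lines between two adjacent lattice lines of some rational slope, and passes to a Farey neighbour of that slope at each probe. If $q_j$ are the successive denominators, then $\log(n/q_j)$ follows, up to constants, a reversed Fibonacci recurrence for searches and a reversed Pell recurrence for scans. Two new algorithms attain these rates.

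Section 3 shows that, under suitable angle bounds, a large polygon costs this amount once for every edge. Section 4 shows that a large rectangle costs it only once in total, whereas a thin rectangle requires more searches.

## 2. IDENTIFYING A HALFPLANE WITH SEARCHES AND SCANS

We treat both kinds of probe together. Put $\kappa=1$ for searches and $\kappa=2$ for scans. Write $\mathrm{COST}$ for the corresponding complexity, and let $\lambda$ be the positive root of

$$\lambda^2=\kappa\lambda+1 .$$

Thus $\lambda=\varphi$ for searches and $\lambda=1+\sqrt2$ for scans.

**Theorem 2.1.** $\mathrm{COST}(\mathrm{HALFSPACE}_n^2)=\log_\lambda\log n\pm O(1)$.

*Proof.* It is convenient to work on $\{0,\dots,N\}\times\mathbb Z$. A *line* is a function $\ell(x)=sx+t$, and $(x,y)$ is positive for $\ell$ if $y\le\ell(x)$. A set of lines thereby defines a concept class. The *state* is the set of its lines that agree with all replies so far.

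A lattice point is *undecided* if two lines of the state disagree on it. Other points can be omitted from a probe, with a guess known to be wrong ending the list. So only the undecided points need to lie in the actual grid.

For an integer $Y$ and a line $\ell_0$, define

$$\mathrm{STRIP}_{N,Y}=\{\ell:\ 0\le\ell(0)<1,\ \ Y-1\le\ell(N)<Y\},$$

$$\mathrm{TUBE}_N(\ell_0)=\{\ell:\ |\ell-\ell_0|\le N^{-1/4}\text{ on }[0,N]\}.$$

A slope is *admissible* if it is a reduced fraction with denominator in $[\sqrt N,2\sqrt N]$. This range contains a prime, so every real number is within $N^{-1/2}$ of an admissible slope. The theorem rests on two lemmas, in which the implied constants are absolute and $N$ may be assumed large.

**Lemma 2.2.** *If $\ell_0$ has admissible slope, then* $\mathrm{COST}(\mathrm{TUBE}_N(\ell_0))\ge\log_\lambda\log N-O(1)$.

**Lemma 2.3.** $\mathrm{COST}(\mathrm{STRIP}_{N,Y})\le\log_\lambda\log N+O(1)$.

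For the lower bound, take $N=n-1$ and $\ell_0(x)=1+x/\lceil\sqrt N\rceil$. All undecided points of this tube are in the grid. For the upper bound, use the reduction in [BM95, Lemma 2.2]. After four single queries and two searches along sides of the grid, either the target is known or what remains is, up to a lattice symmetry, an instance of $\mathrm{STRIP}_{N,Y}$ with $N<n$. ∎

For coprime integers $a$ and $q\ge1$ and an integer $c$, we call the line $qy-ax=c$ *level $c$*. Each level has a lattice point in any $q$ consecutive columns. Such a point $(x,y)$ is positive exactly when $c\le q\ell(x)-ax$.

*Proof of Lemma 2.2.* Every state $V$ is convex in the $(s,t)$-plane. It also has the *sandwich property*: if $\ell_1,\ell_2\in V$ and $\ell_1\le\ell\le\ell_2$ on $[0,N]$, then $\ell\in V$.

A *gap* of slope $a/q$ is the set of lines of that slope strictly between two consecutive levels. Its lines all define the same concept, and they fill an open strip of height $1/q$ without lattice points. We call $V$ *$(Q,L)$-wide* if it contains

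* a gap of some slope $a/q$ with $q\le Q$, and
* a line whose slope $s$ satisfies $|qs-a|\ge1/L$.

This property persists when $Q$ or $L$ is increased. The next lemma describes one move of the adversary.

**Lemma 2.4.** *Let $V$ be $(Q,L)$-wide, let $R\ge\max(8Q,2L)$, and suppose that*

$$\max\{2R,\ 600\,Q(N/R)^\kappa\}\le L'\le N .$$

*Then every probe has a reply after which the state is $(2R,L')$-wide.*

We first deduce Lemma 2.2. The tube contains a gap parallel to $\ell_0$ and the line $\ell_0(x)+N^{-5/4}x$. Hence it is $(N^{3/4},N^{3/4})$-wide. Put

$$e_j=(12+\tfrac14\log N)\lambda^{-j},\qquad R_j=N\,2^{12-e_j},$$

so that $R_0=N^{3/4}$. If $e_{j+1}\ge12$, then $2^7R_j\le R_{j+1}\le N$. Also, $e_j=\kappa e_{j+1}+e_{j+2}$ gives

$$R_{j+2}=R_j\,(2^{12}N/R_{j+1})^\kappa .$$

Apply Lemma 2.4 inductively, with $R=R_{j+1}$ and $L'=R_{j+2}/2$. As long as $e_{j+1}\ge12$, the adversary can keep the state $(2R_j,R_{j+1}/2)$-wide after $j$ probes. In particular, this state is $(N/4,N/2)$-wide.

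Such a state contains two different concepts. Indeed, suppose a line of slope $s$ has the same labels as a gap with $q\le N/4$. Both levels bounding the gap have lattice points among the first $q$ and among the last $q$ columns. Their labels force $|qs-a|<1/(N-2q)\le2/N$.

The learner therefore cannot stop while $e_{j+1}\ge12$. This inequality holds up to $j=\log_\lambda\log N-O(1)$. ∎

*Proof of Lemma 2.4.* Let $m$ be the middle line of the given gap, of slope $a/q$. Let $\ell_1\in V$ have slope $s_1$ with $|qs_1-a|\ge1/L$, and let $\delta=\pm1$ be the sign of $qs_1-a$. By the sandwich property, we may translate $\ell_1$ toward $m$ until they meet at some $x_0\in[0,N]$. By convexity, $V$ contains all lines

$$m(x)+u+\delta d\,(x-x_0),\qquad |u|<\frac1{4q},\quad 0\le d\le\frac1{2qL}.\tag{1}$$

The equation $a'q-aq'=\delta$ has at least $\lfloor R/q\rfloor\ge R/(2q)$ integer solutions with $R\le q'<2R$. Each gives a reduced slope $a'/q'$, which occurs in (1) with $d=1/(qq')$. For each of these slopes, (1) contains at least $q'/(2q)-2\ge R/(4q)$ whole gaps. Let $\Gamma$ be the set of all these gaps. Then

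$$|\Gamma|\ge R^2/(8q^2).\tag{2}$$

*Searches.* Choose a gap in $\Gamma$, of slope $a'/q'$, whose middle line $m'$ has $|u|\le1/(2q')\le1/(16q)$. Both lines $m'\pm1/(8q)$ belong to (1). So $V$ contains every line within $1/(8q)$ of $m'$ on $[0,N]$.

Reply according to $m'$. The whole gap survives. Because the list is monotone, the reply imposes at most two conditions: one point $p$ is positive, and its successor is negative. Consider the two lines

$$m'(x)\pm\frac{x-x_p}{8qN}.$$

Both belong to $V$ and agree with $m'$ in the column $x_p$ of $p$. One of them is no higher than $m'$ in the column of the successor, so it survives. If there is only one condition, we rotate about the column of that condition instead. The surviving line has a slope $s$ with $|q's-a'|\ge R/(8QN)\ge1/L'$, as required.

*Scans.* Suppose that no reply leaves a $(2R,L')$-wide state. For $\gamma\in\Gamma$ of slope $a'/q'$, let $V_\gamma$ be the state after replying according to $\gamma$. Since $\gamma\subseteq V_\gamma$, every slope $s$ in $V_\gamma$ satisfies

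$$|s-a'/q'|<1/(q'L').\tag{3}$$

Any other slope in $\Gamma$ differs from $a'/q'$ by more than $1/(2Rq')$. Hence gaps of different slopes produce different replies.

Let $p=(x_\gamma,y)$ be the point of the first wrong guess for $\gamma$. If the reply is $\infty$, put $x_\gamma=0$. Let $A_\gamma$ be the part of the middle third of the strip of $\gamma$ that lies over $\{x\in[0,N]:|x-x_\gamma|<L'/3\}$. Its area is at least $L'/(18R)$.

We claim that the sets $A_\gamma$ are pairwise disjoint. This is clear for gaps of equal slope. Otherwise, suppose that $\gamma$ has an earlier reply than $\gamma'$. Take a line $\ell$ in the middle third of $\gamma$ and any $\ell'\in\gamma'$, with slopes $s$ and $s'$. They agree on all listed points before $p$ and disagree on $p$. Therefore

$$\Delta:=|\ell'(x_\gamma)-\ell(x_\gamma)|\ \ge\ h:=|y-\ell(x_\gamma)|\ \ge\ 1/(3q').$$

For $0\le\theta<h/\Delta$, the line $(1-\theta)\ell+\theta\ell'$ produces the same reply as $\ell$. By (3),

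$$|s'-s|\le\frac{\Delta}{hq'L'}\le\frac{3\Delta}{L'} .$$

So $\ell$ and $\ell'$ cannot meet where $|x-x_\gamma|<L'/3$. This proves the claim.

On $[0,N]$, all lines of the gaps in $\Gamma$ stay within $1/(4q)+N/(qR)\le2N/(qR)$ of $m$. Comparing areas and using (2), we obtain

$$\frac{R^2}{8q^2}\cdot\frac{L'}{18R}\le\frac{4N^2}{qR}.$$

Thus $L'\le576\,Q(N/R)^2$, contrary to the hypothesis. ∎

*Proof of Lemma 2.3.* We use two classical facts. The first is also the arithmetic tool of [BM95].

* *Dirichlet's theorem.* For real $s$ and $T\ge1$, there are coprime $a,q$ with $1\le q\le T$ and $|qs-a|\le1/T$.
* *Flatness* [Hur90]. If a plane convex body has no interior lattice point, there are coprime integers $a,q$ such that $qy-ax$ varies by at most $1+2/\sqrt3<3$ on it.

The learner keeps one of two kinds of information, valid for all lines of the state.

* A *gate of size $X$* is a point $(x_0,y_0)$ with $x_0\in[0,N]$ and $|\ell(x_0)-y_0|\le X/N$.
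* A *corridor of length $\omega$* consists of a reduced fraction $a/q$, an integer $c$, and an interval $J\subseteq[0,N]$ of length $\omega$ on which $|q\ell(x)-ax-c|\le8$.

At the start there is a gate of size $N$. There is also a corridor of length 3, with $q=1$ and $a$ the integer nearest to $(Y-1)/N$. A subroutine that may return a corridor of length $\omega\le3$ therefore has nothing to do. We freely use the reflection $x\mapsto N-x$.

The following observation ends the algorithm.

**(F)** *If the undecided points lie on $O(1)$ straight lines, then $O(1)$ searches decide them. This applies whenever $q\ell(x)-ax-c=O(1)$ is known on an interval of length $\Omega(N)$.*

Indeed, labels change at most once along a straight line. After querying one end, we can search the line in the appropriate direction. For the second assertion, linearity extends the bound to $[0,N]$, so only $O(1)$ levels contain undecided points.

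There are three subroutines.

**SearchGate.**
*Input:* A gate of size $X$ and a number $1\le Z\le X$.
*Output:* A gate of size $3Z$ at horizontal distance at least $N/2$ from the given one, or a corridor of length $\omega=NZ/(4X)$.
*Probes:* One search.

Assume $x_0\le N/2$. Put $h=Z/N$ and $J=[N-\omega,N]$. Project points over $J$ from the gate onto column $N$:

$$\Pi(x,y)=y_0+(y-y_0)\frac{N-x_0}{x-x_0}.$$

For $x\in J$ we have $x-x_0\ge N/4$. So every line of the state satisfies

$$|\Pi(x,\ell(x))-\ell(N)|=|\ell(x_0)-y_0|\,\frac{N-x}{x-x_0}\le h.\tag{4}$$

Start the list with the positive point $(N,Y-1)$. After a point $p$, append a lattice point over $J$ with the least $\Pi$-value that is at least $\Pi(p)+2h$. Stop on reaching a value of at least $Y+h$. By (4), the last point is negative, and the predecessor of a positive point is positive. So the list is a search.

Let $u$ and $v$ be the $\Pi$-values of the last positive and the first negative point. Then $u-h\le\ell(N)<v+h$. If $v-u\le4h$, this is a gate of size $3Z$ in column $N$.

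Otherwise, consider the trapezoid $T$ over $J$ defined by $u+2h\le\Pi\le v$. By construction it has no interior lattice point, so some primitive form $qy-ax$ varies by less than 3 on it. Since $\omega>3$, we have $q\ne0$, and we take $q\ge1$. The right side of $T$ is longer than $2h$, so $qh<3/2$. By (4), each point $(x,\ell(x))$ with $x\in J$ is within vertical distance $4h$ of $T$. Hence, on $J$, the value $q\ell(x)-ax$ stays in a known interval of length 15. This gives the corridor.

**ScanGate.**
*Input:* A gate of size $X$ and a number $1\le Z\le\sqrt X$.
*Output:* A gate of size $Z$, or a corridor of length $\omega=NZ^2/(48X)$.
*Probes:* One scan, with all guesses "positive."

Again assume $x_0\le N/2$. We build the list one point at a time. Let $V$ be the state that would result if all points listed so far were positive. If $V$ is empty, the list is complete. Otherwise its closure $W$ is a compact convex polygon with nonempty interior, and

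$$f(x)=\min_{\ell\in W}\ell(x)\qquad(0\le x\le N)$$

is concave and piecewise linear.

Every interior breakpoint of the graph of $f$ is a lattice point. To see this, note that the minimum there is attained on a whole side of $W$. The lines of that side all pass through the labelled lattice point that defines it, and distinct lines meet only once.

We now choose a lattice point $p$ strictly above the graph of $f$, such that a first wrong guess at $p$ yields the required output. Lengths of pieces are measured horizontally.

*Case 1: $f$ is linear on an interval $J$ of length $\omega$.* Apply Dirichlet's theorem to its slope with $T=\omega/3$. Then $qf(x)-ax$ varies by at most 3 on $J$. Let $c$ be the least integer above its maximum. Choose $p$ on level $c$ over the middle third of $J$.

For $\ell\in V$, the function $z(x)=q\ell(x)-ax-c$ is at least $-4$ on $J$. If $p$ is negative, then $z(x_p)<0$, and linearity gives $z\le8$ on $J$. This is a corridor.

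*Case 2: every linear piece of $f$ is shorter than $\omega$.* More than $12X/Z^2$ pieces overlap $[3N/4,N]$. Discard the first and the last. More than $10X/Z^2$ remain, all with lattice endpoints and with distinct slopes.

The lines extending any two of these pieces belong to $W$, so they differ by at most $2X/N$ at $x_0$. They cross at some $x\ge3N/4$, so their slopes differ by at most $8X/N^2$. Distinct fractions with denominators below $N/Z$ are more than $Z^2/N^2$ apart. Thus at most $1+8X/Z^2\le9X/Z^2$ of our slopes have such denominators.

Some piece therefore has a slope with denominator $q\ge N/Z$. Its length is at least $q$, so the next level above it has a lattice point $p$ over the piece. If $p$ is negative, then $f(x_p)\le\ell(x_p)<f(x_p)+1/q$. This is a gate of size $Z$.

In both cases $p$ is negative for some line of $V$. Appending $p$ removes at least one of finitely many concepts, so the construction terminates. At the end $V$ is empty, which means that some guess must be wrong.

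**CrossCorridor.**
*Input:* A corridor of length $\omega$.
*Output:* A gate of size $64N/\omega$, or a state to which (F) applies.
*Probes:* At most one search.

If $q>N/8$, the corridor already gives a gate of size 64. Otherwise choose $x^*\in J$, and assume $x^*\le N/2$. The function $z(x)=q\ell(x)-ax-c$ has $|z(x^*)|\le8$, and its slope $z'$ satisfies $|z'|\le16/\omega$.

Over $[x^*,N]$, list the lattice points of level $c-9$ from left to right, followed by those of level $c+9$ from right to left. For either sign of $z'$, the positive points form an initial segment.

If exactly the points of the lower level are positive, then $|z|\le9$ on $[N/2,7N/8]$, and (F) applies. Otherwise let $p$ be the leftmost negative point of the lower level or the leftmost positive point of the upper level, whichever exists. The line $\ell$ crosses that level within horizontal distance $q$ of $p$. Hence $|\ell(x_p)-y_p|\le|z'|\le16/\omega$, which gives the gate.

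The main algorithm repeats the following step. Given a gate of size $X$, it sets $Z=X^{1/\lambda}$ and calls SearchGate if $\kappa=1$, or ScanGate if $\kappa=2$. If a corridor results, it calls CrossCorridor. Note that $X/Z^\kappa=X^{1/\lambda^2}$. So, unless (F) applies, the algorithm obtains

* a gate of size $2^{12}X^{1/\lambda}$ with at most one probe, or
* a gate of size $2^{12}X^{1/\lambda^2}$ with at most two probes.

The quantity $e=\log X-36$ becomes at most $e/\lambda$ in the first case and at most $e/\lambda^2$ in the second. After at most $\log_\lambda\log N+2$ probes we have $e\le1$, and hence $X=O(1)$.

Finally, call SearchGate with $Z=X$. If it returns a corridor of length $N/4$, then (F) applies. Otherwise we have two gates of size $O(1)$ at distance at least $N/2$. They confine the undecided points to a parallelogram of area $O(1)$. By Pick's formula these points are either collinear or $O(1)$ in number, and (F) applies again. ∎

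*Remark 2.5.* Minimizing searches is compatible with using few membership queries. For positive weights $w_i$ of sum 1, there is an ordered binary tree whose $i$th leaf has depth at most $\log(1/w_i)+2$ [GM59]. Weight each reply to a search by the fraction of consistent concepts that produce it. The depths telescope, so $r$ searches use at most $\log|\mathscr C|+2r$ queries. Our search algorithm thus uses $4\log n+O(\log\log n)$ membership queries. Unlike [BM95], we do not claim polylogarithmic computation time.

## 3. THE COST OF IDENTIFYING POLYGONS

Let $\mathrm{POLY}_n(k,\rho,\varepsilon)$ be defined like $k\text{-}\mathrm{HALFSPACE}^2_{n,\rho}$, but with minimum edge length $\varepsilon n$. It describes polygons of fixed size viewed at increasing resolution. In this section the implied constants may depend on $k$, $\rho$ and $\varepsilon$.

**Theorem 3.1.** *Fix $k\ge3$ and $\rho,\varepsilon>0$. Suppose that some convex $k$-gon $P^*$ in the open unit square has all angles strictly between $\rho$ and $\pi-\rho$ and all edges longer than $\varepsilon$. Then*

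$$\mathrm{COST}(\mathrm{POLY}_n(k,\rho,\varepsilon))=k\log_\lambda\log n\pm O(1).$$

*The lower bound holds even if a positive point is given. In particular, it holds for $k\text{-}\mathrm{HALFSPACE}^2_{n,\rho}$ whenever $\rho<\min(\pi/3,2\pi/k)$.*

The last assertion follows by taking $P^*$ regular and $\varepsilon$ small. We need two lemmas. The *product* of classes on disjoint domains consists of all unions of one concept from each. For scans, the first lemma is a standard property of decision tree rank, whose relation to self-directed learning is studied in [BEK95].

**Lemma 3.2.** *The cost of a product of finite classes is at least the sum of their costs.*

*Proof.* The consistent concepts always form a product. We show that the adversary can answer any probe so that the sum of the costs of the factors falls by at most one.

Two undecided points from different factors admit all four labellings, so they cannot occur in the same search. A search therefore concerns one factor, and some reply lowers the cost of that factor by at most one.

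For a scan, confirm guesses as long as this is consistent and lowers no factor's cost. If the list is not exhausted, let $U$ be the factor of the next guess, and let $r$ be its current cost. Split $U$ into $U'$, where the guess is right, and $U''$, where it is wrong.

If $U'$ is empty, then $U''=U$. Otherwise $U'$ has cost at most $r-1$, and $U''$ is nonempty. If $U''$ had cost at most $r-2$, we could prefix the guess to the first scan of an optimal strategy for $U'$ and solve $U$ with $r-1$ scans. So $U''$ has cost at least $r-1$, and the adversary declares the guess wrong. ∎

**Lemma 3.3.** *If all lines of a state agree on $M+1\ge4$ consecutive columns, then the learner knows a corridor of length $M/3$ with $q\le M/3$.*

*Proof.* Take a line $\ell_0$ of the state, and apply Dirichlet's theorem to its slope with $T=M/3$. For some integer $c$ we have $|q\ell_0(x)-ax-c|\le2$ throughout these columns. There, level $c-3$ is positive and level $c+3$ is negative. Both levels have lattice points in the first and in the last third. So every line of the state satisfies $|q\ell(x)-ax-c|\le3$ on the middle third. ∎

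*Proof of Theorem 3.1.* For the lower bound, perturb $P^*$ so that no edge is vertical and no two edges are parallel. Put $N=n-1$. For each edge line of $nP^*$, change the slope by at most $N^{-1/2}$ to make it admissible, and take the tube around the resulting line. For lower edges, reflect the $y$-axis first.

For large $n$, any choice of one line from each tube bounds a polygon of the class. All these polygons contain a common grid point. By Lemmas 2.2 and 3.2, the product of the tubes costs at least $k\log_\lambda\log n-O(1)$.

A polygon learner solves this product with $O(1)$ extra probes, as follows. Only $O(1)$ lattice points are undecided in two or more tubes; query them in every factor. The polygon label of any grid point is now either known or equal to its label in one specified factor. Thus every probe of the polygon learner translates into a probe of the same kind for the product. Once the polygon concept is known, each factor is known on $\Omega(n)$ consecutive columns around the middle of its edge. Lemma 3.3 and (F) then finish that factor.

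For the upper bound, note that the allowed polygons, scaled by $1/n$ and regarded as vertex lists, lie in a compact family of nondegenerate polygons. Fix a small $\eta>0$. Query the grid points whose coordinates are multiples of $\lceil\delta n\rceil$, where $\delta>0$ is a sufficiently small constant.

For large $n$, any two consistent polygons now have the same number of vertices, with corresponding vertices within $\eta n$. Otherwise, letting $\delta\to0$ and $n\to\infty$, we would obtain two different limit polygons. Some disc lies in the interior of one and away from the other, and it would eventually contain a queried point.

Fix one consistent polygon and consider one of its edges. Rotate the grid by a multiple of $\pi/2$ so that this is an upper edge with slope in $[-1,1]$. Choose two columns $\Omega(n)$ apart near its middle. If $\eta$ is small, each contains a known segment that starts inside the target and leaves it through the corresponding edge. Searching these segments locates the line of that edge to within $O(1)$ across the grid. Doing so for all edges locates the vertices to within $O(1)$.

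For each edge, take the columns it spans and remove a sufficiently large constant number at both ends. In the remaining columns, points within $O(1)$ of the edge satisfy the inequalities of all other edges. For adjacent edges this follows from the angle bounds, and for the others from compactness. The labels of these points are therefore those of a single halfplane. A constant number of queries in the first and last column turn them into an instance of $\mathrm{STRIP}_{N,Y}$ with $N<n$.

Apply Lemma 2.3 to each of these at most $k$ instances. The points still undecided lie within $O(1)$ of the vertices and are queried individually. ∎

## 4. LARGE BOXES AND THIN BOXES

The hypothesis on $P^*$ in Theorem 3.1 lets the edges move independently. The edges of a rectangle cannot do so, and this changes the answer.

**Theorem 4.1.** *Fix $0<\varepsilon<1$. The class of rectangles in $[1,n-2]^2$, in any orientation and with edge lengths at least $\varepsilon n$, has cost $\log_\lambda\log n\pm O(1)$. The constant depends on $\varepsilon$.*

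*Proof.* For the upper bound, reduce to four STRIP instances as in Theorem 3.1. Choose the rotations so that all four target lines have the same slope $s$. Each instance has at least $M+1$ columns, for some $M=\Omega(n)$.

Solve the first instance by Lemma 2.3. Lemma 3.3 then gives $a/q$ with $q\le M/3$ and $|qs-a|=O(1/n)$. In each other instance, $q\ell(x)-ax$ consequently varies by at most an integer constant $B$. List one lattice point from every $(B+1)$st level, in increasing order of level. This list is a search, and its reply determines $q\ell(x)-ax$ to within $O(1)$. Now (F) applies.

For the lower bound, put the origin at a central grid point and use the columns $-n,\dots,n$, so that $N=2n$. Take the tube around $(1+\varepsilon)n/4+x/\lceil\sqrt N\rceil$. Each of its lines, together with its rotations by multiples of $\pi/2$, bounds a square of the class.

A point belongs to this square exactly when its four rotations are positive for the line. Only $O(1)$ points have more than one undecided rotation. After querying those rotations, we can simulate a rectangle learner on the tube and finish by Lemma 3.3 and (F), as in Theorem 3.1. Lemma 2.2 gives the bound. ∎

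Bultman and Maass also treat thin rectangles, which they first trace by *inverse binary search*. The next theorem shows that tracing adds a cost of its own. In particular, the upper bound for searches in Theorem 4.1 fails when edges of constant length are allowed.

**Theorem 4.2.** *Identifying a rectangle in $[1,n-2]^2$ with edge lengths at least 16, from a given positive point, requires at least*

$$\log\log n+\log_\varphi\log n-O(1)$$

*searches in the worst case.*

*Proof.* Put the origin at a central grid point, which is the given point. Let $M=\lfloor n/4\rfloor$ and $N=2M$. For $0\le s\le1/40$ and $9\le t\le10$, put

$$C_{s,t}=\{(x,y)\in\mathbb Z^2:\ |x|\le M,\ |y-sx|\le t\}.$$

This is a concept of the class, since the short sides of the rectangle fit strictly between columns $\pm M$ and $\pm(M+1)$.

In a first stage, the adversary maintains a square of consistent parameters $(s,t)$. Let $\sigma$ be its side, initially $1/40$. Call $(x,y)$ *far* if $|x|>200/\sigma$. A far point can be positive only for $s$ in an interval shorter than $\sigma/10$. Given a search, pass to a subsquare of side $\sigma/3$ on which its first far point, if there is one, is negative. All later points of the list are then negative as well.

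The labels of the earlier points change only across the lines $y-sx=\pm t$ in the parameter plane. For each $x$ with $|x|\le200/\sigma$, only $O(1)$ of these lines meet the square, so there are $O(1/\sigma)$ in all. Divide the subsquare into $g\times g$ cells. Each line meets $O(g)$ cells, so for a suitable $g=O(1/\sigma)$ some cell is missed by all of them. The reply is constant on this cell, whose side is $\Omega(\sigma^2)$. The adversary gives that reply and keeps the cell.

After $j$ searches we have $\log(1/\sigma)=O(2^j)$. Hence $\sigma\ge N^{-1/5}$ still holds after $\log\log n-O(1)$ searches. For large $n$, the square then contains a whole tube over the columns $-M,\dots,M$, around a line of admissible slope.

The adversary now restricts itself to this tube. In these columns, a point $p$ belongs to $C_{s,t}$ exactly when both $p$ and $-p$ are positive for $sx+t$. If one of them is undecided in the tube, the other is known to be positive. So what remains is equivalent to identifying a concept of the tube. By Lemma 2.2 this takes $\log_\varphi\log n-O(1)$ more searches. ∎

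*Remark 4.3.* Theorem 2.1 restricts every membership query algorithm, however it is organized. A run of queries up to the next "no" is a scan. So every such algorithm for halfplanes receives at least $\log_{1+\sqrt2}\log n-O(1)$ negative answers on some target. Our scans guess only "positive," so this bound is attained up to an additive constant. Charging only for negative answers is the auditing model of Sabato, Sarwate and Srebro [SSS13].

*Remark 4.4.* The closest earlier result on scans that we know is due to Diakonikolas, Kontonis, Tzamos and Zarifis [DKTZ23]. For homogeneous halfspaces on $m$ random points of the sphere in $\mathbb R^d$, their self-directed learner makes $O(d\log\log m)$ mistakes with probability $0.99$. That bound concerns random point sets and does not identify a leading constant. Devulapalli and Hanneke [DH24] characterize self-directed mistake bounds by a general game. The dichotomy in ScanGate between long edges and large denominators adapts the classical count of the edges of a convex lattice polygon, as used for example in [HL13].
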